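# Randomized resolution of well-posed conic linear systems over semialgebraic cones with polynomially many oracle calls and a constant number of stored vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a well-posed system $Ax=b,\ x\in C_X$, with $m$ equations and $n$ variables. The regular cone $C_X$ is accessible only through an exact oracle that minimizes linear functions over a bounded section of it. The elementary algorithm of Epelman and Freund stores a few vectors, but its bound on the number of oracle calls is roughly quadratic in Renegar's condition number $\mathcal C(d)$. Cutting-plane methods are polynomial in $\ln\mathcal C(d)$, but they store a matrix.

We obtain both advantages when the boundary of the dual cone lies in an algebraic hypersurface of known degree $\Delta$, which may be exponentially large. Our randomized algorithm makes $(m+L+\ln\Delta)^{O(1)}$ oracle calls and keeps $O((m+n)L+\ln\Delta)$ bits between calls. Here $L=\ln\big((m+n+\ln\Delta)\,\mathcal C(d)/(\beta\tau)\big)$, and $\beta,\tau$ are the coefficient of linearity and the width of the cone. With probability at least $9/10$ it returns, within these bounds, a reliable solution of the system or of its alternative. The read-only data, the read-only random input and the computation between calls are not charged.

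The main tool is a theorem on general convex functions. After a random linear perturbation, the average of the Hessian over one optimally placed random parallelogram is a preconditioner of polynomial quality. Three vectors specify this parallelogram.

## 1. Introduction

We study the convex feasibility problem
$$(\mathrm{FP}_d)\qquad Ax=b,\quad x\in C_X,\tag{1}$$
where $A:X\to Y$ is linear, $\dim X=n$, $\dim Y=m$, $C_X$ is a closed convex cone, and $d=(A,b)$. To *resolve* $(\mathrm{FP}_d)$ is to solve either it or the alternative system
$$(\mathrm{SA}_d)\qquad A^ts\in C_X^*,\quad b^ts<0 .$$

Epelman and Freund [9] resolve $(\mathrm{FP}_d)$ by a generalization of von Neumann's algorithm. Their algorithm CLS sees the cone only through a linear optimization oracle and keeps only a few vectors. It needs $O(\tilde c\,\mathcal C(d)^2\ln\mathcal C(d))$ oracle calls, where $\tilde c$ depends on the cone. They point out that the methods whose bounds are polynomial in $\ln\mathcal C(d)$, namely interior-point methods [18] and the ellipsoid method [11], are far more elaborate, and they suggest that the elaboration is the cause of the better bound.

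We examine this suggestion, taking storage as the measure of elaboration. Suppose that a nonzero polynomial of degree at most $\Delta$ vanishes on the boundary of $C_X^*$. Every regular semialgebraic cone has such a $\Delta$. With $L$ as in the abstract, we give a randomized algorithm that resolves a well-posed system using
$$(m+L+\ln\Delta)^{O(1)}\ \text{ oracle calls and }\ O\big((m+n)L+\ln\Delta\big)\ \text{ bits of storage.}\tag{2}$$
This is the storage of a constant number of vectors with $O(L)$-bit entries and a constant number of longer scalars. The solution is *reliable* in the sense of [9]. In the feasible case,
$$\|\hat x\|\le\frac{32\,\mathcal C(d)}{\beta\tau},\qquad \operatorname{dist}(\hat x,\partial C_X)\ge\frac{\beta\tau}{32\,\mathcal C(d)}\,(1+\|\hat x\|).\tag{3}$$
These guarantees hold with probability at least $9/10$. They are statements about an exact oracle, in a model that does not charge for read-only input (including the random input) or for computation between calls. The exponent in (2) is large.

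The same method minimizes a Lipschitz convex function on the unit ball of $\mathbb R^m$ to accuracy $\epsilon\le1/m$. It uses polynomially many exact function values and $O(m\ln(1/\epsilon))$ bits, provided that the graph lies in a hypersurface of degree $(1/\epsilon)^{O(m)}$ (Theorem 16). This storage is optimal up to a constant factor.

We now compare (2) with earlier work. Rescaled perceptron and von Neumann algorithms [8, 2, 7] are polynomial in the logarithm of a condition measure, but in the oracle setting they accumulate a matrix, as cutting-plane methods do. Liu, Nguyen and Yang [13] solve linear equations, and polynomially conditioned linear programs, in nearly linear space. They use the explicit constraints.

For oracle problems, Woodworth and Srebro [19] asked whether nearly linear storage is compatible with polynomially many calls. Marsden, Sharan, Sidford and Valiant [15] showed that it is not compatible with the optimal number of calls, and their lower bound was strengthened in [5, 16]. These lower bounds are polynomial. The recursive cutting-plane methods of [4] use $O(m^{1+a}\ln(1/\epsilon))$ bits, but $(m\ln(1/\epsilon))^{O(m^{1-a})}$ calls.

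For separation oracles whose answers may change with time, Blanchard [3] proved that nearly linear storage forces almost $\epsilon^{-2}$ calls; see also [20]. His hard sets are bounded by quadrics. So the stronger oracle of [9] matters in (2).

The idea of the algorithm is to recompute the entries of a preconditioner from oracle calls whenever they are needed. If those calls are made at points defined by the previous preconditioner, the cost is multiplied at every update. We show that the calls can all be made near one two-dimensional parallelogram, which is stored explicitly. The previous preconditioner can then be discarded.

Under the assumptions above, we thus answer two questions affirmatively:

- Can an algorithm with the oracle and the storage of CLS use a number of calls polynomial in $\ln\mathcal C(d)$?
- Can such an algorithm return reliable solutions?

Section 2 contains the assumptions, the model and some basic routines. Section 3 proves the theorem on parallelograms. Section 4 uses it to round norms and to center convex bodies. Section 5 gives the algorithm for $(\mathrm{FP}_d)$ and the main result, Theorem 19. Section 6 discusses the assumptions.

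We close this section by recalling Renegar's condition number [18]. Let $\|d\|=\max\{\|A\|,\|b\|\}$. Let $\rho(d)$ be the distance from $d$ to the common boundary of the sets of feasible and infeasible data. The system is *well-posed* if $\rho(d)>0$, and then $\mathcal C(d)=\|d\|/\rho(d)\ge1$.

## 2. Assumptions, the Model, and Basic Routines

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The symbol $\preceq$ denotes the semidefinite order. For a function $f$ we put $f_t(y)=\mathbb E f(y+tw)$, with $w$ a standard Gaussian vector. A cone is *regular* if it is closed, convex and pointed and has nonempty interior.

**Assumption 1.** $C_X$ is regular and $Y$ is Euclidean. We are given $\beta,\tau\in(0,1]$, a functional $\bar f$ with $\beta\|x\|\le\bar f^tx\le\|x\|$ on $C_X$, and a unit vector that is the center of a ball of radius $\tau$ contained in $C_X$. An oracle returns an exact minimizer of any linear function on $\{x\in C_X:\bar f^tx=1\}$.

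This is the setting of [9]. We use coordinates on $X$ in which $\|x\|_\infty\le\|x\|\le\|x\|_1$; an Auerbach basis provides them.

**Definition 1.** A closed convex set with nonempty interior has *degree at most $\Delta$* if a nonzero real polynomial of degree at most $\Delta$ vanishes on its boundary.

**Assumption 2.** $C_X^*$ has degree at most $\Delta$, and $\Delta$ is given. The polynomial is not given.

The following values of $\Delta$ are valid. Degrees add under Cartesian products.

| Cone $C_X$ | $\Delta$ |
|---|---|
| second-order cone | $2$ |
| $k\times k$ positive semidefinite matrices | $k$ |
| cone generated by $k$ real vectors | $k$ |
| $k\times k$ completely positive matrices | $k2^k$ (the product of all principal minors) |

**Proposition 2.**

(a) *The degree of an intersection with nonempty interior is at most the sum of the degrees.*

(b) *If $K$ has degree at most $\Delta$ and the range of an affine map $\psi$ meets $\operatorname{int}K$, then $\psi^{-1}(K)$ has degree at most $\Delta$.*

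(c) *If the unit ball of a norm $N$ has degree at most $\Delta$, then every line splits into at most $7\Delta^2$ intervals, inside each of which $N$ is smooth and has a monotone second derivative.*

**Proof.** For (a), multiply the polynomials.

For (b), let $p$ vanish on $\partial K$. Choose $a_j\to0$ with $p(\psi(0)+a_j)\ne0$. After their coefficients are normalized, a subsequence of the polynomials $p(\psi(\cdot)+a_j)$ converges to some $q\ne0$. Let $y\in\partial\psi^{-1}(K)$ and $\psi(y_0)\in\operatorname{int}K$. On the ray from $y_0$ through $y$, the points before $y$ map into $\operatorname{int}K$ and those after $y$ map outside $K$. Hence there are $y_j\to y$ with $\psi(y_j)+a_j\in\partial K$, and so $q(y)=0$.

For (c), let $g(r)=N(y+rw)$. We may assume that $y,w$ are linearly independent. By (b) there is a nonzero $q$ of degree at most $\Delta$ with $q(1/g,r/g)=0$. So $p(r,g(r))=0$ for a nonzero $p$ of degree at most $\Delta$. Remove from $p$ repeated factors and factors free of $g$.

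The resultant of $p$ and $\partial_gp$ has at most $\Delta^2$ zeros. Between them, $g$ is an analytic branch of one irreducible factor $p_i$, and $g'''=q_i/(\partial_gp_i)^5$ with $\deg q_i\le5\Delta$. By Bézout's theorem, either $p_i$ divides $q_i$ or they have at most $5\Delta\deg p_i$ common zeros. Thus $6\Delta^2$ breakpoints suffice. ∎

**The model.** We count storage as in [19, 15]. An algorithm holds a *state*, which is a string of bits. Each query is a function of the state and the read-only input. The next state is a function of these and of the oracle's answer. The output is a function of the final state and the read-only input. These functions may use exact real arithmetic.

The read-only input consists of the data, the norms, the given quantities of Assumptions 1 and 2, and a sequence of independent uniform random reals. The *storage* is the largest length of the state.

**Conventions.** Our routines have an integer precision parameter $L$. We put
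$$\kappa=m+L+\ln\Delta,\qquad S=mL+\ln\Delta,\qquad\alpha=\kappa^4 .$$
We assume that $L\ge\log_2\kappa$ and that $L$ exceeds a large absolute constant. The letter $P$ denotes a quantity $\kappa^{O(1)}$ that may change from line to line, so $P\le2^{O(L)}$. Replacing $L$ or $\Delta$ by a constant multiple changes $\kappa$ to at most $\kappa^2$, and we do so without comment.

A routine is *affordable* if it uses $P$ oracle calls and $O(S)$ bits. Nesting a constant number of affordable routines gives an affordable routine. "With high probability" means that, for any prescribed constant $c$, the failure probability can be made at most $\kappa^{-c}$ while the routine stays affordable. A routine is stopped, and fails, if it exceeds its bounds on calls, storage or the size of numbers. New random choices use unread parts of the random input.

An $m\times m$ matrix is *implicit* if its entries are fixed-point numbers with $O(L)$ bits and an affordable routine returns any requested entry. The routine always uses the same part of the random input, so its answers are reproducible.

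**Lemma 3.** *A product of two implicit matrices is implicit. The minors of an implicit matrix can be computed exactly and affordably. If $Q$ is implicit and symmetric, with eigenvalues between $2^{-O(L)}$ and $2^{O(L)}$, then $Q^{-1}$ and its Cholesky factor have implicit approximations with error $2^{-cL}$, for any constant $c$.*

**Proof.** The claim on products is clear. For a minor, scale the submatrix $E$ to have integer entries; then $\det E$ has $O(mL)$ bits.

Fix a prime larger than $m$ with $O(L)$ bits. Modulo this prime, the traces of $E,E^2,\dots,E^m$ can be computed by matrix-vector products with $O(m)$ stored residues. Newton's identities then give $\det E$ modulo the prime. Combine $O(mL)$ such primes, one at a time, by Chinese remaindering.

The entries of inverses and of Cholesky factors are obtained from a constant number of minors by products, quotients and square roots. ∎

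The use of traces is as in [6]. Much faster methods in linear space are given in [13].

**Lemma 4.** *Let $\Omega\subset[-P,P]^m$ be a box, possibly degenerate. Let $\psi$ be a random convex function, determined by the random input, that is $P$-Lipschitz within distance $1$ of $\Omega$. Suppose its values can be computed affordably to any accuracy $2^{-O(L)}$. Then, for any constant $c$, an affordable routine minimizes $\mathbb E\psi$ on $\Omega$ to within $\kappa^{-c}$ with high probability.*

**Proof.** Let $w$ be uniform on the unit sphere. The vector $m(\psi(x+hw)-\psi(x))w/h$ has norm at most $mP$. Its mean is the gradient of the average of $\mathbb E\psi$ over a ball of radius $h$; see [10].

Use it in the projected stochastic gradient method, with $1/h$ and the number of steps equal to large powers of $\kappa$. The averaged iterate then has expected error below any prescribed $1/P$, and rounding to $O(L)$ bits does not affect this. Apply Markov's inequality. ∎

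**Remark 5.** Let $T$ be implicit with singular values at least $2^{-O(L)}$. Let $\mu$ be an $O(L)$-bit vector, let $2^{-O(L)}\le t\le1$, and let $w$ be standard Gaussian. Compute each coordinate of $T(\mu+tw)$ to within $h^2$, where $h=2^{-cL}$, and keep the result in the state. Add to it a new uniform vector from $[0,h]^m$, which stays in the read-only input.

The sum takes $O(mL)$ bits of state and is available exactly at every later step. Its law is within $2^{O(L)}h$ in total variation of the law of $T(\mu+tw)$. Indeed, the uniform vector hides the rounding error, and the Gaussian hides the uniform vector. We call this operation *storing* $T(\mu+tw)$.

## 3. The Average Hessian of a Convex Function on a Random Parallelogram

In this section $\varphi:\mathbb R^m\to\mathbb R$ is convex and $1$-Lipschitz, and
$$|x|/\alpha-1\le\varphi(x)\le|x|+1.\tag{4}$$
We also assume that $\varphi$ is smooth, with bounded derivatives of every positive order. *No estimate will depend on the size of its higher derivatives.*

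Fix $\varepsilon=1/(4\alpha\kappa)$ and $\lambda\in[2^{-\kappa},1]$. The quantities $P$ in this section do not depend on $\varphi$ or $\lambda$.

Let $\xi,v_1,v_2$ be independent standard Gaussian vectors. Let $\operatorname{Av}$ denote the average over $z\in[0,1]^2$. Define $x=x(\xi,v_1,v_2)$ as the minimizer of $\Phi(x)-\varepsilon\xi^tx$, where
$$\Phi(x)=\operatorname{Av}\varphi(x+z_1v_1+z_2v_2)+\tfrac\lambda2|x|^2 .\tag{5}$$
Put
$$y_z=x+z_1v_1+z_2v_2,\quad H=\operatorname{Av}\nabla^2\varphi(y_z),\quad W=(H+\lambda I)^{-1},\quad B_i=\operatorname{Av}z_i\nabla^2\varphi(y_z).$$
Differentiating $\nabla\Phi(x)=\varepsilon\xi$ gives
$$\frac{\partial y_z}{\partial\xi}=\varepsilon W,\qquad\frac{\partial y_z}{\partial v_i}=U_i(z):=z_iI-WB_i .\tag{6}$$
All derivatives of $x$ are bounded, which justifies the Gaussian integrations by parts below. Let
$$a_i(z)=U_i(z)\xi-\varepsilon Wv_i .$$

The next lemma is the central estimate. The cancellation of second derivatives in its proof is of the kind used in the div–curl lemma [17].

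**Lemma 6.** *Let $\Gamma:\mathbb R^m\to\mathbb R^m$ be smooth and bounded, with bounded derivatives. Let $\Gamma'$ be its Jacobian and $\bar\Gamma'=\operatorname{Av}\Gamma'(y_z)$. Then*
$$\varepsilon\,\mathbb E\operatorname{tr}\big(\bar\Gamma'W\bar\Gamma'^{\,t}\big)\le4\sup|\Gamma|\sum_{i=1}^2\mathbb E\operatorname{Av}|\Gamma'(y_z)a_i(z)| .$$

**Proof.** For scalar functions $F,\tilde F$ of $(\xi,v_1,v_2)$, Gaussian integration by parts gives
$$\mathbb E\big[\nabla_\xi F^t\,\nabla_{v_i}\tilde F-\nabla_{v_i}F^t\,\nabla_\xi\tilde F\big]=\mathbb E\big[F\,(\xi^t\nabla_{v_i}\tilde F-v_i^t\nabla_\xi\tilde F)\big],$$
because the two terms containing mixed second derivatives of $\tilde F$ cancel.

Take $F=\Gamma_k(y_z)$ and $\tilde F=\Gamma_k(y_{z'})$, and sum over $k$. Since $W$ and $B_i$ are symmetric,
$$WU_i(z')^t-U_i(z)W=(z_i'-z_i)W .$$
By (6) we therefore obtain
$$\varepsilon(z_i'-z_i)\,\mathbb E\operatorname{tr}\big(\Gamma'(y_z)W\Gamma'(y_{z'})^t\big)=\mathbb E\big[\Gamma(y_z)^t\,\Gamma'(y_{z'})a_i(z')\big].$$
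Multiply by $(z_i'-z_i)/|z'-z|^2$, sum over $i=1,2$, and average over $z$ and $z'$. The left side becomes the left side of the lemma. On the right, use
$$\int_{[0,1]^2}|z-z'|^{-1}\,dz\le2\sqrt\pi<4 .\qquad∎$$

This integral would diverge on a segment, which is why we use two directions $v_1,v_2$.

**Theorem 7.** $\mathbb E\operatorname{tr}H\le P$ *and* $\mathbb E\operatorname{tr}W\le P$.

**Proof.** Let $v=|v_1|+|v_2|$. Comparing the objective at $x$ and at $0$, and using (4), we get
$$|x|\,\big(1/\alpha-\varepsilon|\xi|+\lambda|x|/2\big)\le2v+2 .$$
Hence
$$|x|\le4\alpha(v+1)\quad\text{if }|\xi|\le2\kappa,\tag{7}$$
and in every case $|x|\le2\alpha(v+1)+2|\xi|/\lambda$. Since $\Pr(|\xi|>2\kappa)\le e^{-\kappa^2/2}$, it follows that $\mathbb E|x|^2\le P$.

By (6), $\varepsilon\operatorname{tr}W=\operatorname{div}_\xi x$. Integration by parts gives
$$\mathbb E\big[(1+|\xi|^2+|v_i|^2)\operatorname{tr}W\big]=\varepsilon^{-1}\mathbb E\big[\xi^tx\,(|\xi|^2+|v_i|^2-1)\big]\le P.\tag{8}$$
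This proves the second claim.

Let $S_i$ be the Jacobian of $\operatorname{Av}z_i\nabla\varphi(y_z)$ with respect to $v_i$. Since $WHW\preceq W$,
$$S_i=\operatorname{Av}z_i^2\nabla^2\varphi(y_z)-B_iWB_i\ \succeq\ \operatorname{Av}U_i(z)^t\nabla^2\varphi(y_z)U_i(z).$$
Integration by parts in $v_i$ and the bound $|\nabla\varphi|\le1$ give $\mathbb E[\operatorname{tr}S_i\mid\xi]\le\sqrt m$. By the Cauchy–Schwarz inequality,
$$\operatorname{Av}|\nabla^2\varphi(y_z)a_i(z)|\le\sqrt{\operatorname{tr}H}\,\Big(|\xi|\sqrt{\operatorname{tr}S_i}+\varepsilon|v_i|\sqrt{\operatorname{tr}W}\Big).$$
By (8), the expectation of the right side is at most $P\sqrt{\mathbb E\operatorname{tr}H}$.

Now apply Lemma 6 with $\Gamma=\nabla\varphi$. Since $\operatorname{tr}(HWH)\ge\operatorname{tr}H-\lambda m$, we find
$$\mathbb E\operatorname{tr}H\le m+P\sqrt{\mathbb E\operatorname{tr}H}.$$
The left side is finite, so it is at most $P$. ∎

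By Theorem 7 we can fix $P_1=\kappa^{O(1)}$ so that the event
$$\mathcal E=\{|\xi|\le2\kappa,\ \operatorname{tr}H\le P_1,\ \operatorname{tr}W\le P_1\}$$
has probability at least $0.99$. From now on $\lambda=1/(2P_1)$. On $\mathcal E$ we then have
$$\lambda I\preceq H\preceq P_1I.\tag{9}$$

The parallelogram has been placed by optimization, so its points need not be typical. The next two lemmas show that they behave like typical points in the two respects we need. We write $\mathbb E[\,\cdot\,;\mathcal E]$ for an expectation restricted to $\mathcal E$.

**Lemma 8.** *Let $F:\mathbb R^m\to[-1,1]$ be smooth, with bounded derivatives and Lipschitz constant at most $2^{\kappa^3}$. For $0<t\le1$,*
$$\mathbb E\big[\,|\operatorname{Av}(F_t-F)(y_z)|\,;\mathcal E\big]\le P\sqrt t .$$

**Proof.** By the heat equation, $F_t-F=\operatorname{div}\Gamma$ with $\Gamma=\frac12\int_0^{t^2}\nabla F_{\sqrt h}\,dh$. We have
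$$|\nabla F_{\sqrt h}|\le h^{-1/2},\qquad\|\nabla^2F_{\sqrt h}\|\le\min\{2/h,\ 2^{\kappa^3}h^{-1/2}\}.$$
Thus $|\Gamma|\le t$ and $\|\Gamma'\|\le P$.

Since $0\preceq B_i\preceq H$, we have $\|WB_i\|\le\sqrt{\operatorname{tr}W}\sqrt{\operatorname{tr}H+1}$. So $\mathbb E|a_i(z)|\le P$ by (8) and Theorem 7. Lemma 6 now gives $\mathbb E\operatorname{tr}(\bar\Gamma'W\bar\Gamma'^{\,t})\le Pt$.

The average to be estimated equals $\operatorname{tr}\bar\Gamma'$. On $\mathcal E$ its square is at most $P\operatorname{tr}(\bar\Gamma'W\bar\Gamma'^{\,t})$. ∎

For positive semidefinite $G,G'$, let
$$D(G,G')=\operatorname{tr}G\operatorname{tr}G'-\operatorname{tr}(GG')\ge0 .$$

**Lemma 9.** *Let $\psi,\psi'$ be smooth, convex and $1$-Lipschitz. They may depend on $v_1,v_2$, but not on $\xi$. Put $G=\nabla^2\psi(x)$ and $G'=\nabla^2\psi'(x)$. Then $\mathbb E[\operatorname{tr}G+D(G,G');\mathcal E]\le P$.*

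**Proof.** Fix $v_1,v_2$. Let $\bar\psi=(\psi+\psi')/2$, and let $\phi$ be the standard Gaussian density. The law of $x$ has density $\phi(\nabla\Phi/\varepsilon)\det(\nabla^2\Phi/\varepsilon)$. The same expression with $\Phi+\varepsilon^2\bar\psi$ in place of $\Phi$ is also a probability density. Hence
$$\mathbb E\Big[\frac{\phi(\xi+\varepsilon\nabla\bar\psi(x))}{\phi(\xi)}\det\big(I+\varepsilon^2W\nabla^2\bar\psi(x)\big)\Big]=1 .$$
On $\mathcal E$ the ratio is at least $1/e$, and $W\succeq I/P$. So $\mathbb E[\det(I+(G+G')/P);\mathcal E]\le e$.

This bounds the first two elementary symmetric functions of the eigenvalues of $G+G'$. They dominate $\operatorname{tr}G$ and $D(G,G')$ respectively. ∎

## 4. Algorithms for Rounding a Norm and Centering a Convex Body

In Sections 4.1 and 4.2, $N$ is a norm on $\mathbb R^m$ with $2^{-L}|x|\le N(x)\le2^L|x|$. Its unit ball has degree at most $\Delta$ and is given by a membership oracle. By bisection, $N(y)$ can be computed affordably to $O(L+\ln\Delta)$ bits whenever $|y|\le2^{O(L)}$ and $y$ is determined by the state and the read-only input.

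A matrix $T$ is an *$R$-rounding* of $N$ if
$$|x|/R\le N(Tx)\le|x|\quad\text{for all }x.$$

### 4.1. Recovering the average Hessian from values of the norm

Let $T$ be an implicit $\alpha$-rounding of $N$, and put $N_T(x)=N(Tx)$. We shall construct a preconditioner whose routine does not refer to $T$.

The matrix $H$ of Section 3 cannot simply be estimated by sampling. The curvature of a norm may be concentrated on thin ridges, which samples miss. We show that such curvature is nearly of rank one, and that a difference of two gradients reveals its direction. This is a quantitative relative of Alberti's rank-one theorem [1].

The construction has parameters $1/\eta$, $\Lambda$ and $1/t_0$, which will be fixed powers of $\kappa$, and an integer $J\le\kappa^2$. Put
$$r=\kappa^2,\quad t_j=2^{-j}t_0,\quad\sigma=t_J^{10},\quad f=(N_T)_{\sigma^2},\quad H_j=\nabla^2f_{t_j}\quad(0\le j\le J).$$
The function $f$ is smooth, convex and $1$-Lipschitz. Also $\|H_j\|\le1/t_j$, and $H_j$ has Lipschitz constant at most $2/t_j^2$.

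Apply Section 3 to $\varphi=f_{t_0}$. Let $\zeta,g,g'$ be further independent standard Gaussian vectors, and put
$$y_z^+=y_z+t_0^3\zeta,\qquad p_j=(4rt_j/\eta)\,g,\qquad\gamma_{j,\pm}(y)=\nabla f(y\pm p_j)-\nabla f(y).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let
$$\chi_j=\chi(\operatorname{tr}H_j/\Lambda),\qquad F_j=\chi_jH_j,\qquad Z=F_J+\sum_{j=0}^J\sum_\pm\frac{\gamma_{j,\pm}\gamma_{j,\pm}^t}{(t_J+|\gamma_{j,\pm}|)^2}.$$
The matrix $Z(y)$ is bounded by $2\Lambda+2J+2$, so its average can be estimated by sampling.

**Lemma 10.** *The parameters $\eta,\Lambda,t_0$ can be chosen, independently of $N$ and $J$, so that with probability at least $0.98$ the event $\mathcal E$ occurs and $\operatorname{Av}Z(y_z^+)\succeq I/P$.*

**Proof.** Until the last paragraph, $P$ does not depend on $\eta,\Lambda,t_0$. We assume $\Lambda\ge r^2/\eta$. The tail of a Gaussian vector beyond $r$ standard deviations has mass $e^{-\Omega(\kappa^4)}$. It is negligible even after multiplication by a fixed power of $1/t_J$.

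*Passing through the scales.* For $j\ge1$ let $e$ be Gaussian with covariance $3t_j^2I$, so that $H_{j-1}(y)=\mathbb E_eH_j(y+e)$. Define
$$R_0=(1-\chi_0)H_0,\qquad R_j(y)=\chi_{j-1}(y)\,\mathbb E_e\big[((1-\chi_j)H_j)(y+e)\big].$$
Then $H_0=F_0+R_0$ and $F_{j-1}(y)\preceq\mathbb E_eF_j(y+e)+R_j(y)$.

Condition on $\zeta$ and apply Lemma 8 to each entry of $F_j(\cdot+t_0^3\zeta)/(2\Lambda)$. Note also that $\|\operatorname{Av}H_0(y_z^+)-H\|\le2t_0|\zeta|$. Summing over $j$ gives
$$H\preceq\operatorname{Av}F_J(y_z^+)+\sum_{j=0}^J\operatorname{Av}R_j(y_z^+)+E\,I,\qquad\mathbb E[E;\mathcal E]\le P\Lambda\sqrt{t_0},\tag{10}$$
for a random scalar $E\ge0$.

*Finding the direction of large curvature.* Fix $j$ and $y$. Write $t=t_j$ and $G=H_j(y+e)$, with $e=0$ if $j=0$. Then $R_j(y)=\mathbb E_e[\mu G]$, where the weight $\mu\in[0,1]$ vanishes unless $\operatorname{tr}G>\Lambda$. Moreover
$$\mathbb E_e[\mu\operatorname{tr}G]\le2\Lambda+m/t_0.\tag{11}$$

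Let $\gamma_*=\nabla f(y+o)-\nabla f(y)$ have the largest norm subject to $|o|\le2rt$. Call $(e,g)$ *good* if
$$|e|\le rt,\qquad|g|\le r,\qquad|\gamma_*^tg|\ge\eta|\gamma_*| .$$
Suppose that $(e,g)$ is good and $\operatorname{tr}G>\Lambda$. From
$$\operatorname{tr}G=t^{-1}\mathbb E_w\big[w^t(\nabla f(y+e+tw)-\nabla f(y))\big]$$
we get $|\gamma_*|\ge t\operatorname{tr}G/(2\sqrt m)$.

Choose $p=\pm p_j$ so that $\gamma_*^tp\ge4rt|\gamma_*|$, and let $\gamma=\nabla f(y+p)-\nabla f(y)$. By the monotonicity of $\nabla f$,
$$\gamma^t(p-o)\ge\gamma_*^t(p-o)\ge2rt|\gamma_*| .$$
Since $|p|\le4r^2t/\eta$ and $|p-o|\le6r^2t/\eta$, it follows that
$$|\gamma|\ge\frac{\eta t\operatorname{tr}G}{6r\sqrt m}\ge t_J,\qquad\frac{|\gamma|}{|p|}\ge\frac{\eta^2\Lambda}{r^4}.$$

Let $\nu=\gamma/|\gamma|$ and $G'_\pm=\int_0^1\nabla^2f(y\pm hp_j)\,dh$, and let $G'$ be the one with the chosen sign. Then $\gamma=G'p$. The Cauchy–Schwarz inequality gives
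$$G'\succeq\frac{\gamma\gamma^t}{\gamma^tp}\succeq\frac{|\gamma|}{|p|}\,\nu\nu^t .$$
Because $(\operatorname{tr}G)I-G\succeq0$, this implies
$$D(G,G')\ge\frac{|\gamma|}{|p|}\,(\operatorname{tr}G-\nu^tG\nu).$$
Splitting $G$ along $\nu$ and $\nu^\perp$, we conclude that
$$G\preceq2(\operatorname{tr}G)\,\nu\nu^t+2(\operatorname{tr}G-\nu^tG\nu)I\preceq\frac{8(\operatorname{tr}G)\,\gamma\gamma^t}{(t_J+|\gamma|)^2}+\frac{2r^4}{\eta^2\Lambda}D(G,G')\,I.\tag{12}$$
If $(e,g)$ is not good, we use $G\preceq(\operatorname{tr}G)I$.

*Collecting the errors.* Now take $y=y_z^+$. For fixed $z,\zeta,e,g$, the matrices $G$ and $G'_\pm$ are Hessians at $x$ of functions allowed in Lemma 9. Furthermore, $g$ is independent of $(y,e,\mathcal E)$, and it violates its two conditions with probability at most $2\eta$. Combining (10), (11) and (12), we get
$$H\preceq8(2\Lambda+m/t_0)\operatorname{Av}Z(y_z^+)+E'I,\qquad\mathbb E[E';\mathcal E]\le P\Big(\eta+\frac1{\eta^2\Lambda}+\Lambda\sqrt{t_0}\Big).$$

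Choose first $\eta$, then $\Lambda$, and then $t_0$, so that the last bound is at most $\lambda/200$. Then $\Pr(\mathcal E,\ E'>\lambda/2)\le0.01$. The lemma follows from (9). ∎

It remains to compute $H_J$. This is the only step that uses the degree. Put
$$q_y(w)=t_J^{-2}\big(N_T(y+t_Jw)+N_T(y-t_Jw)-2N_T(y)\big).$$
Let $e_1,\dots,e_m$ be the coordinate vectors and $w_i=T^{-1}e_i$. Let $\hat H(y)$ be the symmetric matrix whose quadratic form agrees with $q_y$ at the vectors $w_i$ and $w_i+w_k$, $i<k$.

**Lemma 11.** *Let $c$ be a constant, and let $J$ be a sufficiently large constant multiple of $L+\ln\Delta$. Let $y=y_z^+$ with $z$ uniform. Then $\|\hat H(y)-H_J(y)\|\le\kappa^{-c}$ with probability at least $1-\kappa^{-c}$.*

**Proof.** Let $\theta=2^{-c'L}$ with $c'$ large, and take $J$ so that $t_J\le\theta^4/\Delta^2$. By Alexandrov's theorem, $N_T$ has a second-order expansion at almost every $y$, with Hessian $H_\infty(y)\succeq0$.

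Fix $w$ with $0<|w|\le1/\theta$. Condition on everything except the component of $\zeta$ along $w$. Then $y$ ranges over a line, with density at most $t_0^{-3}$. Let $\psi$ be the restriction of $N_T$ to this line, parametrized by arc length. Since $\int\psi''\le2$, we have $\mathbb E\psi''(y)\le P$. In particular $\mathbb E\operatorname{tr}H_\infty(y)\le P$, and $\psi''(y)\le1/\theta$ except with probability $P\theta$.

Mark the endpoints of the intervals of Proposition 2(c). In each interval, also mark a point where $\psi''$ passes each multiple of $\theta$ up to $2/\theta$. There are $O(\Delta^2/\theta^2)$ marks. So $y$ is within $t_J|w|$ of a mark with probability at most $P\theta$.

Outside these two exceptional events, $\psi''$ varies by at most $\theta$ within distance $t_J|w|$ of $y$. Hence, with probability at least $1-P\theta$,
$$|q_y(w)-w^tH_\infty(y)w|\le\theta|w|^2.\tag{13}$$

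By Markov's inequality and a union bound, the following all hold with probability at least $1-P\theta^{1/4}$:

- $\operatorname{tr}H_\infty(y)\le\theta^{-1/4}$;
- (13) holds for the vectors $w_i$, $w_i+w_k$ and $mre_i$;
- (13) holds for all $|w|\le r$ outside a set of Gaussian measure $\sqrt\theta$.

Assume that they do. Since $T$ has condition number $2^{O(L)}$, we get $\|\hat H(y)-H_\infty(y)\|\le2^{O(L)}\theta$.

The function $q_y$ is convex, even and nonnegative. So for $|w|\le r$ we have $q_y(w)\le\max_iq_y(mre_i)\le P\theta^{-1/4}$. For standard Gaussian $w$,
$$H_\infty(y)=\tfrac12\mathbb E\big[w^tH_\infty(y)w\,(ww^t-I)\big],\qquad\Big\|H_J(y)-\tfrac12\mathbb E\big[q_y(w)(ww^t-I)\big]\Big\|\le\frac{P\sigma^2}{t_J^2}.$$
The region $|w|>r$ is negligible in both expectations. Therefore $\|H_J(y)-H_\infty(y)\|\le P\theta^{1/4}$. Taking $c'$ large proves the lemma. ∎

**Proposition 12.** *There is a fixed power $\omega$ of $\kappa$ with the following property. Given an implicit $\alpha$-rounding $T$ of $N$, an affordable routine stores five vectors that define an implicit symmetric matrix $Q$. The routine for $Q$ uses only these vectors, the random input and the oracle for $N$. With probability at least $1/2$,*
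$$(m/\omega)I\preceq T^tQT\preceq(\omega/m)I .$$

**Proof.** Store $Tv_1,Tv_2,Tg,Tg'$ by Remark 5. Using Lemma 4, the bound (7) and the strong convexity of (5), find $\tilde x$ within $t_0^3/100$ of $x$. Then store $T(\tilde x+t_0^3\zeta)$. Except with probability $0.02$, the five stored vectors can be coupled to coincide with
$$T(x+t_0^3\zeta),\quad Tv_1,\quad Tv_2,\quad Tg,\quad Tg' .$$

Let $y^1,\dots,y^k$ be the points $y_z^+$ for $k$ independent uniform values of $z$, where $k$ is a large fixed power of $\kappa$. Consider
$$Q_*=\frac1k\sum_{i=1}^k\Big(H_J(y^i)+\sum_{j,\pm}\frac{\gamma_{j,\pm}(y^i)\gamma_{j,\pm}(y^i)^t}{(t_J+|\gamma_{j,\pm}(y^i)^tg'|)^2}\Big).$$

*Lower bound.* If $|g'|\le r$, the $i$th term dominates $Z(y^i)/r^2$. By Lemma 10 and Chebyshev's inequality, with probability at least $0.97$ the event $\mathcal E$ occurs and $Q_*\succeq I/P$.

*Upper bound.* By Lemma 9, $\mathbb E[\operatorname{tr}H_J(y^i);\mathcal E]\le P$. Each of the $2k(J+1)$ vectors $\gamma$ is independent of $g'$, so $\Pr(|\gamma^tg'|<h|\gamma|)\le h$. A union bound shows that $Q_*\preceq PI$ on $\mathcal E$, except with probability $0.01$.

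*Computation.* Replace $H_J$ by $\hat H$, using Lemma 11. Replace each gradient of $f$ by the forward differences of $N_T$ along $\sigma w_1,\dots,\sigma w_m$, computed from values accurate to $\sigma^2$.

As in [12], these differences are accurate at random points. For a convex $1$-Lipschitz function $\psi$ on a line, a forward difference quotient with step $h$ has error at most $\psi'(\cdot+h)-\psi'(\cdot)$, and the integral of this error is at most $2h$. Every point used contains the Gaussian term $t_0^3\zeta$. So each gradient has expected error at most $2^{O(L)}\sigma$. Since $\sigma=t_J^{10}$ and the denominators are at least $t_J^2$, the total change in $Q_*$ is below any prescribed $1/P$, except with probability $0.01$.

Write the resulting matrix as $T^tQT$. In the original coordinates, $Q$ is formed from coordinate differences of $N$ at the points $Ty^i$ and $Ty^i\pm Tp_j$, and from inner products with $Tg'$. These points are determined by the five stored vectors and the random input. An entry of $Q$ is accumulated with a constant number of scalars of $O(J)$ bits, and is then rounded to $O(L)$ bits (or set to zero on overflow). The matrix $T$ is not used. ∎

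### 4.2. Algorithm ROUND

Proposition 12 loses a polynomial factor in the quality of the rounding. The next lemma prevents such losses from accumulating.

**Lemma 13.** *Given an implicit $R$-rounding $T$ of $N$ with $R\le P$, one obtains with high probability an implicit $24m\sqrt R$-rounding. Hence a constant number of repetitions gives an implicit $\alpha$-rounding.*

**Proof.** Put $h=\sqrt R$, and let $\pi(y)$ minimize $h^2N_T(x)+\frac12|x-y|^2$ over $x$. The map $\pi$ is the $1$-Lipschitz gradient of a convex function. For standard Gaussian $w$, the matrix
$$G=\mathbb E\,\pi'(hw)=h^{-1}\mathbb E\,\pi(hw)w^t$$
is therefore symmetric, and $0\preceq G\preceq I$. Let $V=I+hG$.

Comparison with $x=0$ gives $N_T(\pi(hw))\le|w|^2/2$. Hence $N_T(Vx)\le(m+1)|x|$.

The optimality condition gives $|(y-\pi(y))^tx|\le h^2N_T(x)$. By the symmetry of $G$,
$$|(I-G)x|=h^{-1}\big|\mathbb E\,w\,(hw-\pi(hw))^tx\big|\le hN_T(x).$$
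Therefore
$$|V^{-1}x|\le|V^{-1}Gx|+|(I-G)x|\le|x|/h+hN_T(x)\le2hN_T(x).$$
So $|x|/(2h)\le N_T(Vx)\le(m+1)|x|$.

Estimate $G$ from $P$ samples of $w$, computing each $\pi(hw)$ by Lemma 4 with a fixed part of the random input. This defines an implicit $\tilde V$, and $\|\tilde V-V\|\le1/(4h)$ with high probability. Divide $T\tilde V$ by a power of two between $m+2$ and $2m+4$. The result is the required rounding.

After $i$ repetitions the quality is at most $576m^2R^{2^{-i}}$. ∎

Let $N_i(x)=\max\{N(x),2^i|x|\}$. By Proposition 2(a), its unit ball has degree at most $\Delta+2$.

**Algorithm ROUND**

- *Data:* a membership oracle for the unit ball of $N$.
- *Initialization:* $T=2^{-L}I$.
- *Iteration $i$, for $i=L,L-1,\dots,-L$:*
  - **Step 1.** By Lemma 13, obtain from $T$ an implicit $\alpha$-rounding $T'$ of $N_i$.
  - **Step 2.** Apply Proposition 12 to $T'$ and $N_i$. Accept $Q$ if $T'^tQT'$ is positive definite and both it and its inverse have trace at most $\omega$. Make at most $\kappa$ independent attempts.
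  - **Step 3.** Let the new $T$ be the Cholesky factor of $Q^{-1}$, divided by $2\sqrt\omega$ and rounded. Erase the descriptions of the old $T$ and of $T'$.

**Theorem 14.** *Algorithm ROUND is affordable. With high probability it returns an implicit $P_0$-rounding of $N$, where $P_0=8\alpha\omega$.*

**Proof.** We show that $T$ is a $P_0$-rounding of $N_i$ at the start of iteration $i$. This is clear for $i=L$.

The test in Step 2 can be carried out exactly by Lemma 3. If Step 1 succeeds, all attempts fail with probability at most $2^{-\lfloor\kappa\rfloor}$. Let $Q$ be accepted and $RR^t=Q^{-1}$. Then
$$|x|/(\alpha\sqrt\omega)\le N_i(Rx)\le\sqrt\omega\,|x| .$$
So the new $T$ is a $4\alpha\omega$-rounding of $N_i$. Since $N_i/2\le N_{i-1}\le N_i$, it is a $P_0$-rounding of $N_{i-1}$. Finally, $N_{-L}=N$.

The routine for the new $T$ does not call the routine for the old one. Therefore the depth of nesting, the lengths of the numbers and the count of stored vectors do not grow with the number of iterations. ∎

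### 4.3. Algorithm CENTER

Let $K$ be a convex body of degree at most $\Delta$, given by a membership oracle. Suppose we know an $O(L)$-bit point $c$ with $c+2^{-L}B\subset K\subset2^LB$.

Let $K_c=(K-c)\cap(c-K)$, which is the region of Macbeath [14] moved to the origin. It has degree at most $2\Delta$. The algorithm moves $c$ so as to increase the volume of $K_c$. Put $R=32m^2P_0$.

**Algorithm CENTER**

- *Data:* $K$ and $c$.
  - **Step 1.** Apply ROUND to obtain $T$ with $TB\subset K_c\subset P_0TB$.
  - **Step 2.** By Lemma 4, minimize the gauge of $T^{-1}(K-c)$ to within $1/4$ on each facet of $[-R,R]^m$. Evaluate the gauge at the resulting points to within $1/4$. If all the values exceed $3/2$, return $(c,T)$.
  - **Step 3.** Otherwise we have $w$ with $|w|\ge R$ and $a=Tw/2\in K-c$. Replace $c$ by $c+a/(2m)$, rounded to $O(L)$ bits, and go to Step 1.

**Theorem 15.** *Algorithm CENTER is affordable. With high probability it returns $c$ and an implicit $T$ such that*
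$$c+TB\subset K\subset c+P_2TB,\qquad P_2=\sqrt m\,R.\tag{14}$$

**Proof.** The gauge in Step 2 is $1$-Lipschitz, so Lemma 4 applies. On termination the gauge exceeds $1$ on the boundary of the cube, which gives (14).

Consider Step 3, and put $\theta=1/(2m)$ and $c'=c+\theta a$. By convexity, $K_{c'}$ contains $(1-\theta)K_c$ and $\pm\theta a$.

For any convex body, the length of the chord parallel to $a$ is a concave function on the projection of the body along $a$. So the volume lies between $1/m$ and $1$ times the product of the longest such chord and the volume of the projection. The longest such chord of $K_c$ passes through $0$ and has length at most $4P_0|a|/R$. Hence
$$\frac{\operatorname{vol}K_{c'}}{\operatorname{vol}K_c}\ge\frac{2\theta|a|\,(1-\theta)^{m-1}}{m\cdot4P_0|a|/R}\ge4 .$$

Round $c'$ with an error at most $\theta$ times the inradius of $K_{c'}$. This shrinks $K_{c'}$ by a factor no worse than $1-\theta$, so the volume still doubles. There are therefore at most $2mL$ moves. Throughout, the inradius of $K_c$ is at least $(1-\theta)^{4mL}2^{-L}\ge2^{-5L}$. So precision $O(L)$ suffices in every call of ROUND. ∎

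## 5. Algorithm SCLS for Resolving a Conic Linear System in Small Storage

We first derive from CENTER two algorithms, MIN and FEAS, for the infeasible and feasible cases. We then combine them.

### 5.1. Algorithm MIN

Let $F:\mathbb R^m\to\mathbb R$ be convex and $1$-Lipschitz, with $|F|\le1$ on $B$. Suppose that its epigraph has degree at most $\Delta$.

**Algorithm MIN**

- *Data:* an oracle for the exact values of $F$.
- *Initialization:* $c=0$ and $\ell=2$.
  - **Step 1.** Apply CENTER to $K=\{s\in B:F(s)\le\ell\}$, and let $c$ be the point it returns.
  - **Step 2.** If $\ell-F(c)\le2^{-L}/(P_2+1)$, return $c$. Otherwise replace $\ell$ by an $O(L)$-bit number in the middle third of $[F(c),\ell]$, and go to Step 1.

**Theorem 16.** *For $F$ as above, algorithm MIN uses $(m+L+\ln\Delta)^{O(1)}$ values of $F$ and $O(mL+\ln\Delta)$ bits in the model of Section 2. With high probability it returns $c\in B$ with $F(c)\le\min_BF+2^{-L}$.*

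**Proof.** At the start of Step 1 we have $F(c)\le\ell-h$, where $h=2^{-L}/(3P_2+3)$. So $K$ contains the ball of radius $h/2$ about $(1-h/2)c$, which provides the starting point for CENTER. By Proposition 2, $K$ has degree at most $\Delta+2$.

Let $s^*$ minimize $F$ on $B$. By (14), $c-(s^*-c)/P_2\in K$. Convexity then gives
$$\ell-F(c)\ge\frac{\ell-F(s^*)}{P_2+1}.$$
This proves the claimed accuracy on termination. It also shows that every other iteration multiplies $\ell-F(s^*)$ by at most $1-1/(3P_2+3)$. So there are $O(P_2L)$ iterations. ∎

### 5.2. Algorithm FEAS

We return to $(\mathrm{FP}_d)$ and scale the data so that $\|d\|=1$. Following [9], put
$$M=[-b\ \ A],\qquad C=\mathbb R_+\times C_X,\qquad\bar u=(1,\bar f),$$
and use the norm $|\theta|+\|x\|$ on $\mathbb R\times X$. A point $p\in C$ with $\bar u^tp=1$ is *admissible*. Let
$$\mathcal H=\{Mp:p\text{ admissible}\},\qquad h(s)=\max_{y\in\mathcal H}s^ty .$$
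One oracle call gives $h(s)$ and a maximizing admissible point.

**Proposition 17** (Epelman and Freund [9], Sections 4.2.1 and 5.1, Propositions 21 and 23). *We have $\|M\|=1$, and admissible points have norm at most $1/\beta$. The cone $C$ contains the ball of radius $\tau/2$ about a known unit vector $u$. Suppose $\rho(d)>0$. If $(\mathrm{FP}_d)$ is feasible, then $\rho(d)B\subset\mathcal H$. If it is infeasible, then $\operatorname{dist}(0,\mathcal H)\ge\rho(d)$.*

The inequality $h(s)\le\ell$ is equivalent to $\ell\bar u-M^ts\in C^*$. By Proposition 2(b), the epigraph of $h$ has degree at most $\Delta+1$.

For $\delta\in(0,1/2]$ we use the precision
$$L=L(\delta)=\Big\lceil c_0\log_2\frac{m+n+\ln\Delta}{\beta\tau\delta}\Big\rceil,\tag{15}$$
where $c_0$ is a large absolute constant.

As in [9], we obtain an interior solution by aiming at the right-hand side $-\delta Mu$. Put
$$M_\delta x=Mx+\delta(\bar u^tx)Mu,\qquad K=\{s:h(s)+\delta s^tMu\le1\}.$$
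The set $K$ also has degree at most $\Delta+1$. Step 2 below is a preconditioned form of the linearly convergent iteration of [9, Lemma 13].

**Algorithm FEAS**

- *Data:* $d$ and $\delta$.
  - **Step 1.** Apply CENTER to $K$, starting from $0$, to obtain $(c,T)$. Let $x=u/(\bar u^tu)$.
  - **Step 2.** Repeat the following until $v=T^tM_\delta x$ has norm at most $2^{-c_1L}$, where $c_1$ is a large constant. Let $p$ be admissible and attain $h(s)$ at $s=c-2P_2Tv/|v|$. Put $a=T^tM_\delta p$, and replace $x$ by $x+\dfrac{|v|}{2P_2|a|}\,p$.
  - **Step 3.** Let $\tilde x=x/(\bar u^tx)$. Let $e$ be the solution of $Me=M(\tilde x+\delta u)$ of least Euclidean norm. If $\|e\|\le\delta\tau/8$, return $w=\tilde x+\delta u-e$. Otherwise fail.

All vectors in Step 2 are rounded to a sufficiently large constant multiple of $L$ bits. Step 3 makes no oracle call.

**Lemma 18.** *Algorithm FEAS uses $P$ oracle calls and $O(S+nL)$ bits. Any returned $w$ satisfies*
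$$Mw=0,\qquad w\in C,\qquad\operatorname{dist}(w,\partial C)\ge\delta\tau/4,\qquad\|w\|\le2/\beta.\tag{16}$$
*If $(\mathrm{FP}_d)$ is feasible and $\delta\le\rho(d)/2$, then FEAS returns some $w$ with high probability.*

**Proof.** The bounds on calls and storage are enforced by stopping the routine. Apart from rounding, $x$ is an admissible point plus a nonnegative combination of admissible points. There are at most $P$ terms, and their weights are at most $2^{O(L)}$. So the precision can be chosen to keep $\tilde x$ within $\delta\tau/8$ of an admissible point $x'$.

The cone $C$ contains the ball of radius $\delta\tau/2$ about $x'+\delta u$. A returned $w$ is within $\delta\tau/4$ of this point. This proves (16).

Now let the system be feasible and $\delta\le\rho(d)/2$. By Proposition 17, $(\beta/2)B\subset K\subset\delta^{-1}B$. So (14) holds with high probability.

In Step 2 we have $s\notin K$, and hence $s^tM_\delta p>1$. On the other hand, $c+TB\subset K$ gives $c^tM_\delta p+|a|\le1$. Subtracting,
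$$a^tv<-\frac{|a|\,|v|}{2P_2}.$$
The update therefore multiplies $|v|^2$ by at most $1-1/(4P_2^2)$.

The inequality $s^tM_\delta p>1$ also gives $|a|\ge2^{-O(L)}$. So the weights are at most $2^{O(L)}$, and rounding leaves at least half of the decrease. Thus Step 2 ends after $O(P_2^2L)$ repetitions. At that point
$$|M(\tilde x+\delta u)|=|M_\delta\tilde x|\le2^{O(L)-c_1L}.$$

Since $\delta B\subset\mathcal H$, every equation $Me=y$ has a solution with $\|e\|\le|y|/(\beta\delta)$. The solution of least Euclidean norm is larger by a factor at most $n+1$. For large $c_1$, the test in Step 3 succeeds. ∎

### 5.3. Algorithm SCLS

Neither $\rho(d)$ nor the status of the system is known in advance. We try both algorithms with decreasing values of $\delta$.

**Algorithm SCLS**

- *Data:* $d=(A,b)$.
- *Iteration $k$, for $k\ge1$:* put $\delta=2^{-k}$ and $L=L(\delta)$.
  - **Step 1.** Apply MIN to $F=\beta h$. If it returns $s\in B$ with $h(s)\le-\delta$, stop and return $\hat s=-s$.
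  - **Step 2.** Apply FEAS. If it returns $w=(\theta,x)$, stop and return $\hat x=x/\theta$.

Let $A_d$ denote the solution set of $(\mathrm{SA}_d)$.

**Theorem 19.** *Suppose that Assumptions 1 and 2 hold and that $\rho(d)>0$. Put*
$$L=\ln\frac{(m+n+\ln\Delta)\,\mathcal C(d)}{\beta\tau}.$$
*Any output of SCLS solves $(\mathrm{FP}_d)$ or $(\mathrm{SA}_d)$. In the model of Section 2, with probability at least $9/10$, the algorithm stops after $(m+L+\ln\Delta)^{O(1)}$ oracle calls, uses $O((m+n)L+\ln\Delta)$ bits, and returns a reliable solution:*

- *if $(\mathrm{FP}_d)$ is feasible, a solution $\hat x$ satisfying (3);*
- *if $(\mathrm{FP}_d)$ is infeasible, a point $\hat s\in A_d$ with $\dfrac{|\hat s|}{\operatorname{dist}(\hat s,\partial A_d)}\le\dfrac{4\,\mathcal C(d)}{\beta}$.*

**Proof.** Suppose the algorithm stops in Step 1. Then $\hat s^tMp\ge\delta$ and $|Mp|\le1/\beta$ for every admissible $p$. So every point at distance less than $\beta\delta$ from $\hat s$ belongs to $A_d$. Hence
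$$|\hat s|/\operatorname{dist}(\hat s,\partial A_d)\le1/(\beta\delta).\tag{17}$$

Suppose it stops in Step 2. By (16), $\theta\ge\delta\tau/4$ and $A\hat x=b$. Also $C_X$ contains the ball of radius $\delta\tau/(4\theta)$ about $\hat x$. Since $1+\|\hat x\|=\|w\|/\theta\le2/(\beta\theta)$, we get
$$\|\hat x\|\le\frac8{\beta\tau\delta},\qquad\operatorname{dist}(\hat x,\partial C_X)\ge\frac{\beta\tau\delta}8\,(1+\|\hat x\|).\tag{18}$$

Consider the first iteration with $\delta\le\rho(d)/2$, if it is reached. If the system is feasible, Lemma 18 shows that the algorithm stops there with probability at least $9/10$. If it is infeasible, then
$$\min_Bh=-\operatorname{dist}(0,\mathcal H)\le-2\delta$$
by Proposition 17. Since $2^{-L(\delta)}\le\beta\delta$, Theorem 16 gives the same conclusion.

Up to and including this iteration, $\delta>\rho(d)/4=1/(4\,\mathcal C(d))$. So (17) and (18) give the stated reliability. There are $O(L)$ such iterations, and $L(\delta)=O(L)$ in each. The bounds on calls and storage follow from Theorem 16 and Lemma 18. ∎

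## 6. Discussion

**Optimality of the storage.** Let $m\ge2$, $\epsilon\le1/m$ and $\ln\Delta=O(m\ln(1/\epsilon))$. Then Theorem 16 uses $O(m\ln(1/\epsilon))$ bits. For small $\epsilon$ this cannot be improved by more than a constant factor. The packing argument of [19] uses the functions $|s-s_0|$, whose epigraphs have degree two. It also applies to randomized algorithms, because for a fixed random input a state of $k$ bits allows only $2^k$ outputs.

**Cones of unbounded degree.** We have not settled the question of [19] for arbitrary convex functions, or for deterministic algorithms. Section 3 and Lemma 10 need no algebraic assumption. The degree enters only in Lemma 11, where it provides a scale below which the norm is nearly quadratic at most points.

Every $1$-Lipschitz convex function on $B$ is within $\epsilon$ of a maximum of $(O(1/\epsilon))^m$ affine functions. So the class covered with optimal storage is $\epsilon$-dense among all such functions. However, an oracle for a function does not supply an exact oracle for this approximation.

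**The random input.** The algorithm rereads its random input, both to reproduce implicit matrices and to supply the low-order digits of the stored vectors. This input is independent of the instance. Our storage bound is not claimed for a model in which every reused random bit must be kept in the state.

**Is SCLS elementary?** It uses the oracle of algorithm CLS and, like CLS, a constant number of vectors. It is not simple, and its exponent is too large for practical use. For the cones considered here, it shows that a number of calls polynomial in $\ln\mathcal C(d)$ requires neither a barrier function nor a stored matrix. It remains open whether a short iteration with a moderate exponent can achieve the same.
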